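\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Q}{{\mathbb{Q}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inn}{int}

\begin{document}

\title{Checking whether monotonicity rules\\ admit a classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monotonicity rule states that a classifying Neural Network keeps a certain class when its input is moved in certain directions. Every set of such rules is consistent, because constant networks obey it. We ask whether the rules can also be obeyed by a network that really classifies, meaning that it uses each of its classes and has ties only on a nowhere dense set.

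We show that this is decidable in polynomial time for up to three classes and undecidable for five or more, even with one rule per class and a fixed number of inputs. For axis-parallel rules and arbitrarily many classes it is NEXP-complete. For four classes it is undecidable if total monotonicity rules are allowed as well, and remains open otherwise.
\end{abstract}

\section{Introduction}

Neural Networks are used for many decisions that call for an explanation. Rule extraction tries to supply one by summarizing a network in a few global statements, see \cite{Andrews} for a survey. Since extraction is often heuristic, its results have to be checked. Wurm \cite{Wurm} studied the complexity of doing so for several types of rules. One of them is the monotonicity rule, which formalizes statements such as ``an accepted application is still accepted if the income rises and the debt falls''. Each class may come with its own directions of this kind.

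Verifying a monotonicity rule for a given ReLU-network is co-NP-complete \cite{Wurm}, see also \cite{Wurm2}. Consistency, in contrast, is trivial for these rules, since a constant function obeys all of them \cite[Theorem~3]{Wurm}. But a constant network either always returns the same class or always returns a tie. If rules were extracted from a network that distinguishes five classes, we want to know whether they can be true of \emph{any} network that distinguishes five classes. We call this \emph{proper consistency}. Geometrically, we are given polyhedral cones $C_1,\dots,C_m$ and ask whether $\R^n$ can be divided into $m$ non-empty regions, the $i$-th of which is closed under adding $C_i$. To our knowledge, this decision problem has not been studied.

Our main result is that proper consistency is undecidable for five classes. This holds although the rules contain no thresholds, mention no particular input, and each concern a single class. The classes interact only by having to share the input space. The result is not specific to ReLU: the positive instances of our reduction are obeyed by a proper ReLU-network, the negative ones by no proper continuous function. On the decidable side, we give a linear programming criterion for three classes, and we prove NEXP-completeness for rules that only compare individual input coordinates.

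The closest structural results come from social choice, where particular families of cones have been analyzed. Roberts \cite{Roberts} shows that a strict monotonicity condition forces a choice among at least three outcomes to be an affine maximizer. The impartial award rules of Holzman and Moulin \cite{HM} are classifiers in which class $i$ ignores input $i$. On the algorithmic side, Protasov \cite{Protasov} proved that the existence of a common invariant cone for several matrices is undecidable. Fijalkow et al.\ \cite{Fijalkow} and Monniaux \cite{Monniaux} proved undecidability for semi-linear and for convex polyhedral invariants of programs. We use a variant of these results as a tool. The new step is to make class regions behave like such an invariant, although the rules speak only of translations and never apply a matrix to a region.

Section~\ref{sec:pre} defines the problem and translates it into geometry. Section~\ref{sec:dec} treats the decidable cases and Section~\ref{sec:und} the undecidable ones. We close with some open questions.

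\section{Preliminaries and Definitions}\label{sec:pre}

A ReLU-network is a feedforward network with rational weights and biases, ReLU-activation in the hidden layers and a linear output layer. Every continuous piecewise-linear function with finitely many pieces and rational coefficients is computed by such a network, see \cite{Arora} and \cite[Lemma~1]{Wurm}. A set is \emph{semi-linear} if it is a Boolean combination of rational half-spaces. By a \emph{cone} we always mean a set $\{z\mid Az\geq0\}$ with a rational matrix $A$, or equivalently the non-negative span of finitely many rational vectors. Either description can be computed from the other. Distances refer to the maximum norm.

\begin{definition}
Let $N:\R^n\to\R^m$ be continuous. Class $i$ \emph{wins} at $x$ if $N(x)_i\geq N(x)_j$ for all $j$. We call $N$ \emph{proper} if every class is the only winner at some input, and the set of inputs with several winners has empty interior.
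\end{definition}

\begin{definition}[\cite{Wurm}]
Let $A\in\Q^{\ell\times n}$ and let $i$ be a class. $N$ obeys the \emph{monotonicity rule} $(A,i)$ if, whenever $i$ wins at $x$ and $Ax\leq Ay$, it also wins at $y$. It obeys the \emph{total monotonicity rule} $(A,i)$ if $Ax\leq Ay$ implies $N(x)_i\leq N(y)_i$.
\end{definition}

A rule is \emph{paraxial} if each row of $A$ is a standard unit vector or the negative of one. Total rules occur only where we say so.

\begin{definition}
A finite set $R$ of rules for $n$ inputs and $m$ classes is \emph{properly consistent} if some proper ReLU-network obeys all of them. In the associated decision problem, $n$ and $m$ are given in unary.
\end{definition}

\begin{example}\label{ex}
Let $n=m=3$. The three rules ``class $i$ is kept if $x_i$ grows and the other inputs stay fixed'' are properly consistent, as $N(x)=x$ shows. Now replace ``grows'' by ``changes''. The rules are still consistent, but we will see that they are no longer properly consistent. In the language of \cite{HM}, an impartial award rule for three agents excludes one of them.
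\end{example}

Let $C_i$ be the sum of the cones $\{z\mid Az\geq0\}$ over all $(A,i)\in R$, with $C_i=\{0\}$ if there is no such rule. Then $N$ obeys $R$ if and only if, for every $i$, the set where $i$ wins is closed under adding $C_i$. Conversely, any family of cones arises from a set with one rule per class. We therefore specify rules by their cones.

\begin{definition}
A \emph{labelling} for $R$ is a surjective map $\chi:\R^n\to\{1,\dots,m\}$ such that $\chi(x)=i$ implies $\chi(x+c)=i$ for all $c\in C_i$. It is \emph{regular} if each $\chi^{-1}(i)$ is semi-linear and has non-empty interior. Given a labelling, $p_i$ always denotes a fixed point with label $i$.
\end{definition}

\begin{lemma}\label{lab}
a) If a proper continuous function obeys $R$, then $R$ has a labelling.

b) If $R$ has a regular labelling, then it is properly consistent.
\end{lemma}

\begin{proof}
a) The set $U$ of inputs with a unique winner is open and dense. Choose $p_i\in U$ with winner $i$. For a finite set $F\subseteq\R^n$ containing all $p_i$, the set $\bigcap_{x\in F}(U-x)$ is dense. Take $v$ in it so small that $i$ is still the winner at $p_i+v$ for every $i$, and label $x\in F$ by the winner at $x+v$. This gives $p_i$ the label $i$ and satisfies the condition on labellings for all pairs of points in $F$. By compactness of $\{1,\dots,m\}^{\R^n}$, some map satisfies all these conditions at once.

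b) Let $U_i$ be the interior of $\chi^{-1}(i)$ and put $N(x)_i=-\dist(x,U_i)$. This function is continuous and has a semi-linear graph, so a ReLU-network computes it. The $U_i$ are disjoint and cover $\R^n$ up to finitely many hyperplanes. Their closures thus cover $\R^n$, and $i$ wins exactly on $\overline{U_i}$. It is the only winner on $U_i$, so $N$ is proper. Closedness under adding $C_i$ passes from $\chi^{-1}(i)$ to $U_i$ and to $\overline{U_i}$.
\end{proof}

\section{Three Classes and Paraxial Rules}\label{sec:dec}

We start with few classes. Write $C^*$ for the dual cone $\{\nu\mid \nu\cdot c\geq0\text{ for all }c\in C\}$ and put
\[W_{ij}=(C_i-C_j)^*=C_i^*\cap(-C_j^*).\]
Its non-zero elements are the normal vectors that the rules permit for a boundary between classes $i$ and $j$.

\begin{theorem}\label{three}
a) For $m=2$, $R$ is properly consistent if and only if $W_{12}\neq\{0\}$.

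b) For $m=3$, $R$ is properly consistent if and only if none of $W_{12},W_{23},W_{31}$ is $\{0\}$ and there are $\nu_{ij}\in W_{ij}$, not all zero, with
\begin{equation}\label{cycle}
\nu_{12}+\nu_{23}+\nu_{31}=0.
\end{equation}

c) Proper consistency for at most three classes is in P.
\end{theorem}

\begin{proof}
We first show that the conditions in a) and b) are necessary. Take a labelling. For $i\neq j$, no point of the polyhedron $p_i+C_i-C_j$ has label $j$, since otherwise some point of $p_i+C_i$ would have label $j$. Thus $C_i-C_j\neq\R^n$, which means $W_{ij}\neq\{0\}$. For $m=3$, the polyhedra for $(i,j)=(1,2),(2,3),(3,1)$ have no common point, because such a point could have no label. They are given by the inequalities $\nu\cdot x\geq\nu\cdot p_i$ for the generators $\nu$ of $W_{ij}$. Farkas' lemma yields a solution of (\ref{cycle}) with
\[\nu_{12}\cdot p_1+\nu_{23}\cdot p_2+\nu_{31}\cdot p_3>0,\]
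which is therefore non-zero.

For sufficiency in a), split $\R^n$ by a hyperplane with normal in $W_{12}$. In b), suppose first that the three vectors span a plane. Then any two of them are independent, so the linear function $N(x)=(\nu_{12}\cdot x,\,0,\,-\nu_{23}\cdot x)$ is proper. Class 1 wins where $\nu_{12}\cdot x\geq0\geq\nu_{31}\cdot x$, a set closed under adding $C_1$. The same holds cyclically for the other classes.

Otherwise the vectors span a line, and two of them are non-zero and point in opposite directions. After a cyclic renaming these are $\nu_{12}$ and $\nu_{31}$, so that $0\neq\nu_{12}\in W_{12}\cap W_{13}$. Choose $0\neq\mu\in W_{23}$. Assign label 1 where $\nu_{12}\cdot x\geq1$. On the remainder, assign label 2 where $\mu\cdot x\geq0$ and label 3 elsewhere. This is a regular labelling.

c) The case $m=1$ is trivial. The cone $C_i^*$ is the intersection of the sets $\{A^T\lambda\mid\lambda\geq0\}$ over $(A,i)\in R$. Membership in $W_{ij}$ and (\ref{cycle}) are thus expressed by linear systems of polynomial size. To test for a non-zero solution, set each coordinate of the $\nu_{ij}$ in turn to $1$ or $-1$ and solve a linear program.
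\end{proof}

So for three classes, a linear classifier or a decision tree with two linear tests always suffices. For the second set of rules in Example~\ref{ex}, the cones $W_{12},W_{23},W_{31}$ are the three coordinate axes, and (\ref{cycle}) has only the zero solution.

Next we allow many classes but restrict the rules.

\begin{theorem}\label{nexp}
Proper consistency of paraxial monotonicity rules is NEXP-complete.
\end{theorem}

\begin{proof}
Each $C_i$ is a product of factors $\{0\}$, $\R_{\geq0}$, $\R_{\leq0}$ and $\R$, so membership in $C_i$ depends only on the signs of the coordinates. Given a labelling, restrict it to a grid with $m$ values per coordinate that contains all $p_i$. This gives a surjective map on $\{1,\dots,m\}^n$ that satisfies the condition on labellings for all pairs of grid points. Conversely, composing such a map with coordinatewise rounding $\R\to\{1,\dots,m\}$ gives a regular labelling. The map can be guessed and checked in exponential time, so the problem is in NEXP.

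For hardness, we reduce from the truth of dependency quantified Boolean formulas, which is NEXP-complete \cite{PRA}. An instance consists of a CNF formula in universal variables $x_1,\dots,x_d$ and existential variables $y_1,\dots,y_h$, and of sets $I_1,\dots,I_h\subseteq\{1,\dots,d\}$. It is true if each $y_i$ can be chosen as a function of $(x_l)_{l\in I_i}$ so that the formula always holds. We add two universal variables $u,u'$, let all $y_i$ depend on them, and add $u$ to every clause. This preserves the truth value. A true instance now has a solution in which no $y_i$ is constant, since we may put $y_i=u'$ whenever $u$ is true.

\emph{The rules.} An \emph{item} is a literal of any variable, or a pair $(c,\lambda)$ of a clause $c$ and a literal $\lambda$ in $c$. Let $J$ be the set of items. It is partitioned into \emph{groups}: the two literals of a variable form a group, and so do the pairs belonging to a clause. Two different items are \emph{rivals} if they lie in the same group or have the form $(c,\lambda)$ and $\bar\lambda$.

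To each item $j$ we attach a cone $X_j\subseteq\R^d$. It is $\{x\mid x_i\geq0\}$ for the literal $x_i$ and $\{x\mid x_i\leq0\}$ for $\bar x_i$. For $y_i$ and $\bar y_i$ it is $\{x\mid x_l=0\text{ for all }l\in I_i\}$, and for pairs it is $\{0\}$. Let $\Sigma_j\subseteq\R^J$ be given by $s_j\geq0$ and by $s_l\leq0$ for all $l\neq j$ that are not rivals of $j$. For a group $E$, let $\Sigma_E\subseteq\R^J$ be given by $s_l\geq0$ for $l\in E$ and $s_l\leq0$ for $l\notin E$. Note that $\Sigma_E\subseteq\Sigma_j$ for $j\in E$.

The inputs are $(x,s,t)\in\R^d\times\R^J\times\R$. There is a class for each item $j$ and each group $E$, and there are two more classes $\circ$ and $\bot$. Their cones are
\begin{align*}
C_j&=X_j\times\Sigma_j\times\R_{\geq0},\\
C_E&=\R^d\times\Sigma_E\times\R_{\leq0},\\
C_\circ&=\R^d\times\R_{\leq0}^J\times\R,\\
C_\bot&=\{0\}\times\{0\}\times\R_{\leq0}.
\end{align*}
These rules are paraxial and computable in polynomial time.

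\emph{A true instance gives a regular labelling.} Fix a solution without constant functions and read positive numbers as true. For a literal $\lambda$, let $Z_\lambda\subseteq\R^d$ be the set where it holds. For a clause $c$, the sets $Z_\lambda$ with $\lambda$ in $c$ cover $\R^d$ and have non-empty interior. We can therefore partition $\R^d$ into semi-linear sets $Z_{(c,\lambda)}\subseteq Z_\lambda$ with non-empty interior: first reserve disjoint small boxes, one inside each $Z_\lambda$, then give every other point to its first true literal. Now $Z_j+X_j\subseteq Z_j$ for every item, rivals have disjoint sets, and the sets of each group cover $\R^d$.

Assign label $j$ on $Z_j\times\inn\Sigma_j\times\R_{>0}$, label $E$ on $\R^d\times\inn\Sigma_E\times\R_{\leq0}$, label $\circ$ on $C_\circ$, and label $\bot$ elsewhere. These sets are disjoint: rivals are separated by $x$, items and groups by $t$, and all other pairs by $s$. Each has non-empty interior; for $\bot$, take all $s_l>0$ and $t<0$. The classes other than $\bot$ are closed under adding their cones. Their union is closed under increasing $t$, since a point with label $E$ acquires a label $j\in E$ once $t$ is positive. Hence the class $\bot$ is closed under decreasing $t$.

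\emph{A labelling gives a solution.} Let $T$ exceed the absolute values of all coordinates of the points $p_i$, for all classes $i$. For $F\subseteq J$, let $s^F$ have entries $T$ on $F$ and $-T$ elsewhere. For every group $E$ and all $x$ and $t$ we then have
\[\chi(x,s^E,-T)=E,\qquad\chi(x,s^\emptyset,t)=\circ.\]
We claim that $f_E(x):=\chi(x,s^E,T)$ is an item of $E$.

It is not $\bot$, $\circ$ or another group, because these labels survive lowering $t$ to $-T$. It is not an item $l\notin E$, because $s^\emptyset-s^E\in\Sigma_l$. If it were $E$, then $f_E$ would be constantly $E$. But if $j\in E$ and $x'$ is the first block of $p_j$, then $(x',s^E,T)\in p_j+C_j$, so $f_E(x')=j$. This proves the claim.

For $x\in\{-T,T\}^d$ and the group $E$ of a variable, declare the literal $f_E(x)$ to be true. For a universal variable $x_i$ this is the literal $j$ given by the sign of the $i$-th coordinate, since $(x,s^E,T)\in p_j+C_j$. For $y_i$, the choice depends only on the coordinates in $I_i$, by the definition of $X_j$. Finally, let the group $E$ of a clause $c$ choose $j=(c,\lambda)$ at $x$, and suppose that the group $E'$ of $\lambda$ chooses $l=\bar\lambda$. As $j$ and $l$ are rivals,
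\[s^{\{j,l\}}-s^E\in\Sigma_j\quad\text{and}\quad s^{\{j,l\}}-s^{E'}\in\Sigma_l.\]
Then $(x,s^{\{j,l\}},T)$ has both labels $j$ and $l$, which is impossible. So $\lambda$ is true and $c$ is satisfied. Lemma~\ref{lab} completes the proof.
\end{proof}

\section{Undecidability}\label{sec:und}

Once the rules may be oblique, restricting to a grid no longer works. We show that the rules can then simulate products of matrices.

\begin{definition}
A \emph{cone system} consists of a cone $G\subseteq\R^d$, a rational vector $g\in\inn G$ and matrices $M_1,\dots,M_k\in\Q^{d\times d}$ with $M_jg=g$. It is called

i) \emph{safe}, if there is a cone $P$ with $G\subseteq P\neq\R^d$ and $M_jP\subseteq P$ for all $j$,

ii) \emph{reversing}, if $Ma=-g$ for some $a\in G$ and some product $M$ of the matrices.
\end{definition}

We often use that for every $z\in\R^d$ we have $z+\lambda g\in G$ for all large $\lambda$.

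\begin{lemma}\label{fill}
Let a reversing cone system be given, together with vectors $v_1,\dots,v_k$ and a non-empty set $X\subseteq\R^d$. If $X+G\subseteq X$ and $M_jX+v_j\subseteq X$ for all $j$, then $X=\R^d$.
\end{lemma}

\begin{proof}
Let $Ma=-g$ as above. Composing the affine maps gives $MX+v\subseteq X$ for some $v$. For $x\in X$ and $\lambda\geq0$ we have $x+\lambda a\in X$, hence $Mx+v-\lambda g+G\subseteq X$. As $\lambda$ grows, these sets exhaust $\R^d$.
\end{proof}

An algorithm \emph{separates} two sets of instances if it always halts, accepts the first set and rejects the second. The next lemma is our variant of \cite{Protasov,Fijalkow,Monniaux}. We prove it because we need both the common fixed vector and the separation. Encoding words by matrices in this way goes back to Paterson \cite{Paterson}, and letting wrong choices fall into an absorbing set is in the spirit of \cite{Fijalkow}.

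\begin{lemma}\label{systems}
No algorithm separates the safe cone systems from the reversing ones. This holds

a) for $d=6$ and some fixed $k$,

b) for $k=2$ and some fixed $d$.
\end{lemma}

\begin{proof}
a) A deterministic queue automaton has, for each state $q$ and letter $a$, one transition $(q,a)\mapsto(q',u)$ with a word $u$. It turns the configuration $(q,av)$ into $(q',vu)$. Such automata simulate Turing machines \cite{Manna}, and the accepted and the rejected inputs of a universal machine are recursively inseparable \cite{Rogers}. Fix an automaton that simulates a universal machine. Using an end marker, we may assume that its queue is never empty. We may also assume that each $u$ is non-empty: append a dummy letter where needed, and copy dummies to the back without changing the state. In its accepting and in its rejecting state, let the automaton rotate the queue forever. An accepting run then has only finitely many different configurations.

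Let the states be $0,\dots,r-1$, where $0$ is the rejecting state. Put $H=2(r+2)^2$ and $L=H+r$. Name the letters $0,L,2L,\dots,b-L$, where $b$ is $L$ times the size of the alphabet. For a word $w$ let $[w]=\sum_i w_ib^{-i}\in[0,1)$. The \emph{code} of a configuration $(q,w)$ is $(\xi,\eta)=(q+[w],\,b^{-|w|})$. To a transition $\tau:(q,a)\mapsto(q',u)$ we attach the map
\[f_\tau(\xi,\eta)=\bigl(b\xi+b[u]\eta+q'-bq-a,\ b^{1-|u|}\eta\bigr).\]
It sends the code of any configuration $(\tilde q,\tilde av)$ to
\[\bigl(b(\tilde q-q)+(\tilde a-a)+q'+[vu],\ b^{-|vu|}\bigr).\]
If $(\tilde q,\tilde a)=(q,a)$, this is the code of the successor. Otherwise $b(\tilde q-q)+(\tilde a-a)$ is a non-zero multiple of $L$, so the image $(\xi',\eta')$ satisfies
\begin{equation}\label{wrong}
|\xi'|\geq L-r=H,\qquad0<\eta'\leq1.
\end{equation}

Let $V(\xi,\eta)=(\xi^2,\xi\eta,\xi,\eta^2,\eta,1)$. Expanding the products gives a rational matrix $M_\tau$ with $M_\tau V=b^{-2}\,V\circ f_\tau$. The monomial $\xi^2$ occurs only in the first entry of $V\circ f_\tau$, with coefficient $b^2$, so
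\[M_\tau=\begin{pmatrix}1&\rho_\tau\\0&B_\tau\end{pmatrix},\qquad B_\tau\in\Q^{5\times5}.\]
The absolute values of the coefficients of $f_\tau$ sum to at most $b(r+2)$ in the first component and to at most $1$ in the second. Hence $\|\rho_\tau\|_1\leq(r+2)^2=H/2$, and each row of $B_\tau$ has $1$-norm at most $(r+2)/b\leq1/2$. It follows that $M_\tau$ maps the cone
\[G_0=\{(z_1,z')\in\R\times\R^5\mid z_1\geq H\|z'\|_\infty\}\]
into itself, since on $G_0$ we have
\[z_1+\rho_\tau z'\geq\tfrac H2\|z'\|_\infty\geq H\|B_\tau z'\|_\infty.\]
Moreover, (\ref{wrong}) implies $V(\xi',\eta')\in G_0$.

Let $g=(1,0,\dots,0)\in\inn G_0$ and $\ell(z)=z_1-z_6$, and define one more matrix by $M_*z=\ell(z)g$. All these matrices fix $g$, and $\ell\geq0$ on $G_0$. For a code, $\ell(V(\xi,\eta))=\xi^2-1$ is negative exactly if the state is rejecting.

Given an input, let $c_0,c_1,\dots$ be the codes of its run. Our cone system consists of $G=G_0+\R_{\geq0}V(c_0)$, the vector $g$, all $M_\tau$, and $M_*$. If the input is rejected, then following the run and applying $M_*$ takes $V(c_0)$ to a negative multiple of $g$. So the system is reversing.

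If the input is accepted, let $P$ be the cone generated by $G_0$ and the finitely many vectors $V(c_t)$. Then $\ell\geq0$ on $P$, so $P\neq\R^6$ and $M_*P\subseteq P$. Each $M_\tau V(c_t)$ equals $b^{-2}V(c_{t+1})$ or lies in $G_0$, so $M_\tau P\subseteq P$. The system is safe.

b) Replace a system from a) by the cone $G^k$, the vector $(g,\dots,g)$ and the two maps
\begin{align*}
(z_1,\dots,z_k)&\mapsto(M_1z_1,\dots,M_kz_1),\\
(z_1,\dots,z_k)&\mapsto(z_2,\dots,z_k,z_1).
\end{align*}
If $P$ shows that the old system is safe, then $P^k$ does so for the new one. Now let $Ma=-g$. The first map followed by a power of the second applies any desired $M_j$ to the first block. Starting from $(a,\dots,a)$, we can thus make the first block $-g$. One more application of the first map gives $(-g,\dots,-g)$.
\end{proof}

We come to the main result.

\begin{theorem}\label{main}
Proper consistency is undecidable in each of the following cases:

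a) any fixed number $m\geq5$ of classes, a suitable fixed number of inputs, and one monotonicity rule per class,

b) $14$ inputs, a suitable fixed number of classes, and one monotonicity rule per class,

c) four classes, a suitable fixed number of inputs, three monotonicity rules and three total monotonicity rules.

In each case, no algorithm even separates the properly consistent sets from those that no proper continuous function obeys.
\end{theorem}

\begin{proof}
a) and b) From a cone system we construct rules for $2d+2$ inputs and $k+3$ classes. They will have a regular labelling if the system is safe, and no labelling if it is reversing. Both claims then follow from Lemmas~\ref{lab} and~\ref{systems}, where for $m>5$ we list one matrix several times.

The inputs are $(x,y,s)\in\R^d\times\R^d\times\R^2$ and the classes are $\top,\bot,0,1,\dots,k$. For $0\leq j\leq k$ let
\[S_j=\{s\in\R^2\mid js_1\leq s_2\leq(j+1)s_1\}.\]
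These sectors lie in the half-plane $s_1\geq0$ and have disjoint non-empty interiors. With $e=(g,g,0)$ and $1\leq j\leq k$, the cones are
\begin{align*}
C_\top&=G\times G\times\R^2,\\
C_j&=\{(x,y,s)\mid -x\in G,\ y-M_jx\in G,\ s\in S_j\},\\
C_0&=\{(x,y,s)\mid -y\in G,\ x-y\in G,\ s\in S_0\},\\
C_\bot&=\{-\lambda e\mid\lambda\geq0\}.
\end{align*}
Since $M_jg=g$, all cones other than $C_\top$ contain $-e$. Class $0$ is built like class $j$, with $x$ and $y$ exchanged and the identity in place of $M_j$. We therefore give the arguments for $j\geq1$ only.

\emph{A safe system gives a regular labelling.} Let $P$ be as in the definition. Give $(x,y,s)$ the label
\begin{align*}
\top&\quad\text{if }x\in P,\ y\in P,\\
j&\quad\text{if }x\notin P,\ y-M_jx\in G,\ s\in\inn S_j,\\
0&\quad\text{if }y\notin P,\ x-y\in G,\ s\in\inn S_0,
\end{align*}
and $\bot$ otherwise. These sets are disjoint and semi-linear. They have non-empty interior, because $G$ has and because $P$ is closed and not all of $\R^d$; for $\bot$, take $x\notin P$ and $s_1<0$. Since $P$ is closed under adding $G$, its complement is closed under subtracting $G$. So every class other than $\bot$ is closed under adding its cone.

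For $\bot$ we have to show that the union of the other classes is closed under adding $\lambda e$ with $\lambda\geq0$. This is clear for points with label $\top$. Add $\lambda e$ to a point with label $j$ and call the result $(x,y,s)$. We still have $y-M_jx\in G$ and $s\in\inn S_j$. If $x\notin P$, the label is again $j$. If $x\in P$, then $y\in M_jP+G\subseteq P$ and the label is $\top$.

\emph{A reversing system has no labelling.} Suppose it has one. Let $X$ and $Y$ be the projections of the class $\top$ to the first and to the second block. Then $X$ is non-empty and $X+G\subseteq X$. We first observe that
\begin{equation}\label{out}
\chi(x,y,s)=j\quad\Longrightarrow\quad x\notin X.
\end{equation}
Otherwise some point $(x,y',s')$ has label $\top$. For large $\lambda$ both $\lambda g-y$ and $\lambda g-y'$ lie in $G$, and then $(x,\lambda g,s)$ has both labels $j$ and $\top$. Applying (\ref{out}) to $p_1$ shows that $X\neq\R^d$.

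Write $p_j=(\hat x,\hat y,\hat s)$ and put $v_j=\hat y-M_j\hat x$. For an arbitrary $x\in X$ consider the point
\[z=(x,\ M_jx+v_j,\ \hat s).\]
With $w=x-\hat x-\lambda g$ we have
\[z-\lambda e=p_j+(w,M_jw,0).\]
For large $\lambda$ we have $-w\in G$, so $z-\lambda e$ has label $j$. Every label other than $\top$ survives subtracting $\lambda e$. Hence $z$ has label $j$ or $\top$, and (\ref{out}) excludes $j$. We conclude that
\[M_jX+v_j\subseteq Y.\]
The same argument for class $0$ gives $Y+v_0\subseteq X$ for some $v_0$. Thus $M_jX+v_j+v_0\subseteq X$ for all $j$, and Lemma~\ref{fill} gives the contradiction $X=\R^d$.

c) Take a cone system with $k=2$. The inputs are $x=(x_0,x_1,x_2)\in(\R^d)^3$ and the classes are $0,1,2,3$. Class $3$ has no rules, and $i,j$ now range over $\{0,1,2\}$. Put $M_{10}=M_1$ and $M_{20}=M_2$, and let all other $M_{ij}$ be the identity. Class $i$ gets the total monotonicity rule with cone $\{x\mid x_i\in G\}$ and the monotonicity rule with cone
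\[C_i=\{x\mid x_i-M_{ij}x_j\in G\text{ for both }j\neq i\}.\]
The total rule says that $N(x)_i=\psi_i(x_i)$ for a function $\psi_i$ that does not decrease when a vector of $G$ is added.

Let the system be safe and put
\[\psi(z)=\max\{\lambda\mid z-\lambda g\in P\}.\]
This is the minimum of the facet forms of $P$, each scaled to have value $1$ at $g$. It does not decrease when we add a vector of $G$ or apply some $M_{ij}$, and $\psi(z+g)=\psi(z)+1$. Let $U_i$ be $C_i$ translated by $g$ in block $i$. On $U_i$ we have $\psi(x_i)\geq\psi(x_j)+1$ for $j\neq i$. So the $U_i$ are disjoint and miss the origin. They are also closed and have non-empty interior. Let $U$ be their union, and put $N(x)_i=\psi(x_i)$ and
\[N(x)_3=\max_i\psi(x_i)+\dist(x,U)-\dist(x,\R^{3d}\setminus U).\]
A ReLU-network computes $N$. Class $i$ wins exactly on $U_i$ and is the only winner on its interior, while class $3$ is the only winner outside $U$. So $N$ is proper and obeys all six rules.

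Now let the system be reversing, and suppose that a proper continuous $N$ obeys the rules. For $j\neq i$ and $w\in\R^d$, consider the vector with $w$ in block $j$, $M_{ij}w$ in block $i$ and $-\lambda g$ in the remaining block. It lies in $C_i$ for large $\lambda$. Adding such vectors to one fixed input at which $i$ wins, we find $v_{ij}$ with
\[\psi_i(M_{ij}z+v_{ij})\geq\psi_j(z)\quad\text{for all }z\in\R^d.\]
For $i=1,2$ it follows that $\psi_0(M_iz+v_{i0}+v_{0i})\geq\psi_0(z)$. By Lemma~\ref{fill}, every non-empty set $\{z\mid\psi_0(z)\geq\theta\}$ equals $\R^d$, so $\psi_0$ is a constant $\gamma$. Then $\psi_1(v_{10}-\lambda g)\geq\gamma$ for all $\lambda$, and monotonicity along $G$ gives $\psi_1\geq\gamma$ everywhere. So class $0$ is never the only winner, a contradiction.
\end{proof}

By the last statement of the theorem, the problem stays undecidable if networks may use real weights or further continuous activations. It also follows that nothing like the small classifiers of Theorem~\ref{three} exists for five classes.

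\begin{corollary}
For properly consistent sets $R$ of five monotonicity rules on five classes, the least number of nodes of a proper ReLU-network obeying $R$ is not bounded by any computable function of the length of $R$.
\end{corollary}

\begin{proof}
There are finitely many architectures with a given number of nodes. For each, the existence of real weights that make the network proper and obey $R$ is a first-order sentence over the ordered field $\R$, and so is decidable \cite{Tarski}. A computable bound would give an algorithm for the separation excluded in Theorem~\ref{main},~a).
\end{proof}

\section{Conclusion and Further Questions}

Monotonicity rules never contradict each other, but they can leave no room for a classifier. Detecting this is easy for three classes, NEXP-complete for paraxial rules, and impossible in general from five classes on. The following questions remain.

1.) Is proper consistency decidable for four classes when there are no total rules? This is the only number of classes that we could not settle. Our construction gives four classes for a single matrix, but Lemma~\ref{systems} needs two.

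2.) Is the problem decidable for three classes when total rules are allowed?

3.) What is the least number of inputs for which the problem is undecidable? We do not expect $14$ to be optimal.

\begin{thebibliography}{99}

\bibitem{Andrews}
R.~Andrews, J.~Diederich and A.~B. Tickle.
Survey and critique of techniques for extracting rules from trained artificial neural networks.
\emph{Knowledge-Based Systems}, 8(6):373--389, 1995.

\bibitem{Arora}
R.~Arora, A.~Basu, P.~Mianjy and A.~Mukherjee.
Understanding deep neural networks with rectified linear units.
In \emph{ICLR}, 2018.

\bibitem{Fijalkow}
N.~Fijalkow, E.~Lefaucheux, P.~Ohlmann, J.~Ouaknine, A.~Pouly and J.~Worrell.
On the Monniaux problem in abstract interpretation.
In \emph{SAS}, 2019. arXiv:1907.08257.

\bibitem{HM}
R.~Holzman and H.~Moulin.
Impartial nominations for a prize.
\emph{Econometrica}, 81(1):173--196, 2013.

\bibitem{Manna}
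Z.~Manna.
\emph{Mathematical Theory of Computation}.
McGraw-Hill, 1974.

\bibitem{Monniaux}
D.~Monniaux.
The existence of polyhedral invariants is undecidable for linear systems.
arXiv:2609.31146, 2026.

\bibitem{Paterson}
M.~S. Paterson.
Unsolvability in $3\times3$ matrices.
\emph{Studies in Applied Mathematics}, 49:105--107, 1970.

\bibitem{PRA}
G.~Peterson, J.~Reif and S.~Azhar.
Lower bounds for multiplayer noncooperative games of incomplete information.
\emph{Computers \& Mathematics with Applications}, 41:957--992, 2001.

\bibitem{Protasov}
V.~Yu. Protasov.
When do several linear operators share an invariant cone?
\emph{Linear Algebra and its Applications}, 433:781--789, 2010.

\bibitem{Roberts}
K.~Roberts.
The characterization of implementable choice rules.
In J.-J. Laffont, editor, \emph{Aggregation and Revelation of Preferences}. North-Holland, 1979.

\bibitem{Rogers}
H.~Rogers.
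\emph{Theory of Recursive Functions and Effective Computability}.
McGraw-Hill, 1967.

\bibitem{Tarski}
A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 1951.

\bibitem{Wurm}
A.~Wurm.
Checking extracted rules in Neural Networks.
arXiv:2509.16547, 2025.

\bibitem{Wurm2}
A.~Wurm.
Security properties of neural networks as decision problems.
arXiv:2609.39768, 2026.

\end{thebibliography}

\end{document}
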